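# Optimal Transport between Gaussian Stationary Processes with Finite Look-Ahead

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal transport cost between two multivariate Gaussian stationary processes is known to be a squared weighted Hellinger distance between their spectral densities. In general, the optimal map uses the entire future of the source. We study the problem when only $p$ future samples are available, allowing nonlinear and randomized couplings. We determine the excess over the Hellinger cost for every $p$, up to dimension-free constants, and we find its exact asymptotics for continuous spectra. We then study uniqueness and the existence of an optimal map. For scalar processes, an optimal map exists throughout a Beurling class of spectra if and only if the class is quasi-analytic.

## I. Introduction

Transportation distances between stationary processes go back to Gray, Neuhoff and Shields [1], who computed the quadratic cost for scalar Gaussian processes. Zorzi [2] treated multivariate Gaussian processes with a filtered quadratic cost and Gaussian couplings. For bounded and coercive spectral densities $\Phi_x,\Phi_y$ and weight $\Omega$, the optimal value is
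$$
d_\infty^2=\operatorname{tr}\int_{\mathbb T}\Omega\Phi_x+\Omega\Phi_y-2\big(\Phi_y^{1/2}\Omega\Phi_x\Omega\Phi_y^{1/2}\big)^{1/2}. \tag{1}
$$
Thus $d_\infty$ is a weighted version of the Hellinger distance of [3]. Results for non-Gaussian marginals are given in [4], [5]. None of these works restricts the use of the future of the source.

Such restrictions are the subject of causal transport [6], [7]. For Gaussian laws on a finite horizon, closed formulas are known when causality is imposed in both directions [8], [9]. With causality in one direction, linear Gaussian schemes are optimal in the filtering problem of [10], and the entropic problem is treated in [11]. Stability under time shifts of the filtration is studied in [12]. In estimation, where the law of the output is free, the effect of look-ahead is described by Wiener's theory; see [13].

This note extends (1) to every look-ahead $p\ge0$. Let $d_p^2$ be the optimal cost, and let $\tau_p^2$ be the energy that the optimal all-pass filter of [2], acting on the innovations, places more than $p$ steps in the future. Our main result is that, under the assumptions of [2],
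$$
a\,\tau_p^2\le d_p^2-d_\infty^2\le 4b\,\tau_p^2\qquad\text{for all }p\ge 0,
$$
where $a,b$ are spectral bounds of the data. For continuous spectra we also show that $d_p^2-d_\infty^2$ is asymptotically equal to an explicit Wiener filtering error.

We then ask whether the optimum is attained by a map, as it always is in (1). If the Fourier coefficients of the data are summable, it is for all large $p$. For a fixed $p$ and scalar processes, we find the exact decay threshold. Decay like $\exp(-k/\log k)$ guarantees an optimal map, while decay like $\exp(-k/\log^2k)$ does not, even if nonlinear maps are allowed. For bivariate processes, exponential decay is not enough.

To our knowledge these results are new. The preliminary reduction in Section II combines two known tools: the description of causal Gaussian couplings through innovations [8]–[10], and duality in Hardy spaces [14, Ch. IV].

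Section II formulates the problem. Section III compares $d_p$ with the Hellinger distance. Section IV deals with optimal couplings, Section V gives an example, and Section VI concludes.

*Notation.* Integrals over the unit circle $\mathbb T$ use normalized Lebesgue measure. The variable $z=e^{-j\vartheta}$ is the delay: $X=\sum_kX_kz^k$ acts on a process by $(Xx)_t=\sum_kX_kx_{t-k}$. Filters and spectra have real Fourier coefficients. For a matrix $X$, $\|X\|$ is the Frobenius norm and $|X|=(X^*X)^{1/2}$. We put $\langle X,Y\rangle=\operatorname{tr}\int X^*Y$ and $\|X\|_2^2=\langle X,X\rangle$.

The set of bounded and coercive $m\times m$ spectral densities is $\mathcal S_m^+$. The Hardy spaces are $H^2$ and $H^\infty$, and $\mathcal W$ is the algebra with norm $\sum_k\|X_k\|$. For $m\times m$ functions we define $T_pX=\sum_{k<-p}X_kz^k$ and
$$
\mathcal H_p=z^{-p}H^2,\qquad \mathcal B_p=\{\Theta\in\mathcal H_p:\Theta^*\Theta\le I\},\qquad \mathcal N_p=\{G\in L^1:G_k=0\text{ for }k\ge-p\}.
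$$

We use the spectral factorization theorem [15]. If $Q$ is integrable and coercive, there is a unique outer $R\in H^2$ with $R^*R=Q$ and $R_0>0$. It satisfies $R^{-1}\in H^\infty$ and $2\log\det R_0=\int\log\det Q$. If $Q\in\mathcal W$, then $R^{\pm1}\in\mathcal W$ [16]. The same holds with the factors in the opposite order.

## II. Transportation Cost with Finite Look-Ahead

Let $x,y$ be $m$-dimensional zero-mean Gaussian stationary processes with densities $\Phi_x,\Phi_y\in\mathcal S_m^+$. Let $H$ be a filter with $\Omega=H^*H\in\mathcal S_m^+$.

A coupling of $x$ and $y$ has *look-ahead* $p\ge0$ if, for every $t$, $(y_s)_{s\le t}$ is conditionally independent of $x$ given $(x_s)_{s\le t+p}$. We consider
$$
d_p^2=\inf\ \mathbb E\big\|(H(x-y))_t\big\|^2, \tag{2}
$$
where the infimum is over all jointly stationary couplings with look-ahead $p$, Gaussian or not. A coupling is *deterministic* if $y$ is almost surely a measurable function of $x$.

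Write $\Phi_x=W_xW_x^*$ and $\Phi_y=W_yW_y^*$ with outer factors, and set
$$
K=W_y^*\Omega W_x,\qquad P=|K|,\qquad U=KP^{-1}.
$$
Then $U$ is unitary almost everywhere, and $aI\le P\le bI$ for some constants $0<a\le b$.

**Proposition 2.1.** *The infimum in (2) is attained by a Gaussian coupling, and $d_p^2=\operatorname{tr}\int\Omega(\Phi_x+\Phi_y)-2c_p$, where*
$$
c_p=\max_{\Theta\in\mathcal B_p}\langle K,\Theta\rangle=\min_{G\in\mathcal N_p}\operatorname{tr}\int|K-G|. \tag{3}
$$

*Proof.* The innovations $e=W_x^{-1}x$ and $f=W_y^{-1}y$ are normalized white Gaussian noises, and they generate the same filtrations as $x$ and $y$. Hence look-ahead $p$ is equivalent to the following condition for all $t$:
$$
(e_s)_{s>t+p}\ \text{ is independent of }\ \big((e_s)_{s\le t+p},\,(f_s)_{s\le t}\big). \tag{4}
$$

In a stationary coupling, the spectral measure of $(f,e)$ is nonnegative and its diagonal blocks have density $I$. It therefore has a density
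$$
\begin{bmatrix}I&\Theta\\ \Theta^*&I\end{bmatrix},\qquad \Theta^*\Theta\le I,\qquad \Theta_k=\mathbb E[f_te_{t-k}^T].
$$
By (4), $\Theta\in\mathcal B_p$. Expanding the square in (2) gives the cost $\operatorname{tr}\int\Omega(\Phi_x+\Phi_y)-2\langle K,\Theta\rangle$.

Conversely, given $\Theta\in\mathcal B_p$, let $n$ be a Gaussian stationary process independent of $e$, with density $I-\Theta\Theta^*$. Then
$$
y=W_y(\Theta e+n) \tag{5}
$$
defines a coupling that satisfies (4) and realizes $\Theta$.

The dual of $L^1$ with norm $\operatorname{tr}\int|\cdot|$ is $L^\infty$ with the spectral norm. The unit ball of the annihilator of $\mathcal N_p$ is $\mathcal B_p$. The Hahn–Banach theorem therefore gives (3), with an infimum on the right. A minimizing sequence has a weak-$*$ cluster point among matrix measures, whose Fourier coefficients vanish for $k\ge-p$. By the F. and M. Riesz theorem it belongs to $\mathcal N_p$, and by lower semicontinuity of the norm it is a minimizer. ∎

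Without the look-ahead constraint, the maximum is attained at $\Theta=U$ and equals $\operatorname{tr}\int P$. Since $KK^*$ is unitarily similar to $\Phi_y^{1/2}\Omega\Phi_x\Omega\Phi_y^{1/2}$, this recovers (1).

**Lemma 2.1.** *Let $\Theta\in\mathcal B_p$, $G\in\mathcal N_p$, $F=K-G$ and $S=|F|$. Then $\Theta$ and $G$ are both optimal in (3) if and only if $F=\Theta S$. In that case*
$$
\Theta^*F=S,\qquad S_k=(\Theta^*K)_k\quad\text{for all }k\ge0. \tag{6}
$$

*Proof.* Since $\langle K,\Theta\rangle=\langle F,\Theta\rangle$, joint optimality means that equality holds almost everywhere in $\operatorname{Re}\operatorname{tr}F^*\Theta\le\operatorname{tr}S$. Take a singular value decomposition $F=\sum_is_iu_iv_i^*$ with $s_i>0$. Equality means $\operatorname{Re}u_i^*\Theta v_i=1$ for all $i$. For a contraction, this is equivalent to $\Theta v_i=u_i$, and also to $\Theta^*u_i=v_i$. These conditions say $F=\Theta S$ and $\Theta^*F=S$, respectively. Finally, $\Theta^*G$ contains only negative powers of $z$. ∎

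## III. Comparison with the Weighted Hellinger Distance

Define
$$
\Delta_p=d_p^2-d_\infty^2,\qquad \tau_p^2=\|T_pU\|_2^2=\sum_{k<-p}\|U_k\|^2 .
$$
By Proposition 2.1,
$$
\Delta_p=\min_{\Theta\in\mathcal B_p}\operatorname{tr}\int PD_\Theta, \tag{7}
$$
where
$$
D_\Theta=2I-U^*\Theta-\Theta^*U=(U-\Theta)^*(U-\Theta)+(I-\Theta^*\Theta). \tag{8}
$$

**Theorem 3.1.** *For all $\Phi_x,\Phi_y,\Omega\in\mathcal S_m^+$ and all $p\ge0$,*
$$
a\,\tau_p^2\le\Delta_p\le4b\,\tau_p^2 .
$$

The truncation $U-T_pU$ need not be a contraction, and rescaling it by a constant can cost much more than $\tau_p^2$. We divide by an outer function instead. Corrections by outer functions are a standard device in the interpolation of Hardy spaces [17]. We need the following matrix estimate.

**Lemma 3.1.** *Let $V\in\mathcal H_p$ have singular values $\sigma_1(z),\dots,\sigma_m(z)$. There is $\Theta\in\mathcal B_p$ such that*
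$$
\|V-\Theta\|_2^2+\operatorname{tr}\int(I-\Theta^*\Theta)\le3\int\sum_i(\sigma_i-1)^2. \tag{9}
$$

*Proof.* Put $\varphi(\sigma)=\sigma$ for $\sigma\ge1/2$ and $\varphi(\sigma)=1$ otherwise. The function $Q=\varphi(|V|)^2$ is integrable, with $Q\ge I/4$ and $Q\ge V^*V$. Factor $Q=R^*R$ with $R$ outer and $R_0>0$, and set $\Theta=VR^{-1}$. Then $\Theta\in\mathcal B_p$ and $V-\Theta=\Theta(R-I)$.

Since $\operatorname{tr}R_0\ge m+\log\det R_0$,
$$
\|V-\Theta\|_2^2\le\|R-I\|_2^2=\operatorname{tr}\int Q-2\operatorname{tr}R_0+m\le\int(\operatorname{tr}Q-m-\log\det Q).
$$
Also $\operatorname{tr}\Theta^*\Theta=\operatorname{tr}VQ^{-1}V^*=\sum_i\sigma_i^2/\varphi(\sigma_i)^2$. So the left side of (9) is at most $\int\sum_i\psi(\sigma_i)$, where
$$
\psi(\sigma)=\begin{cases}1-\sigma^2,&\sigma<1/2,\\ (\sigma-1)^2+2(\sigma-1-\log\sigma),&\sigma\ge1/2.\end{cases}
$$
In both cases $\psi(\sigma)\le3(\sigma-1)^2$. In the first this follows from $1+\sigma\le3(1-\sigma)$. In the second, the function $(\sigma-1)^2-(\sigma-1-\log\sigma)$ vanishes at $1$ and has derivative $(\sigma-1)(2-1/\sigma)$, so it is nonnegative on $[1/2,\infty)$. ∎

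*Proof of Theorem 3.1.* For an optimal $\Theta$, (7) and (8) give
$$
\Delta_p\ge a\operatorname{tr}\int D_\Theta\ge a\|U-\Theta\|_2^2\ge a\tau_p^2. \tag{10}
$$
For the upper bound, take $V=U-T_pU$. The ordered vector of singular values is 1-Lipschitz in the Frobenius norm (Mirsky's inequality), so $\int\sum_i(\sigma_i-1)^2\le\tau_p^2$. Let $\Theta$ be given by Lemma 3.1. Since $T_pU$ is orthogonal to $V-\Theta$,
$$
\operatorname{tr}\int D_\Theta=\tau_p^2+\|V-\Theta\|_2^2+\operatorname{tr}\int(I-\Theta^*\Theta)\le4\tau_p^2 .
$$
The claim follows from (7), $D_\Theta\ge0$ and $P\le bI$. ∎

To state the exact asymptotics, consider the pointwise linear map
$$
L(X)=XP+UPU^*X
$$
on $m\times m$ matrices. As an $m^2\times m^2$ matrix function, it satisfies $2aI\le L\le2bI$. Factor $L=M^*M$ with $M^{\pm1}\in H^\infty$, and write $M(X)$ for the action of $M$ on $X$. Since $M$ maps $\mathcal H_p$ onto itself, the following Wiener problem has an explicit value:
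$$
\varepsilon_p:=\min_{V\in\mathcal H_p}\langle U-V,L(U-V)\rangle=\sum_{k<-p}\|M(U)_k\|^2. \tag{11}
$$
Clearly $2a\tau_p^2\le\varepsilon_p\le2b\tau_p^2$.

**Theorem 3.2.** *If $\Phi_x,\Phi_y,\Omega\in\mathcal S_m^+$ are continuous, then*
$$
d_p^2=d_\infty^2+(1+o(1))\,\varepsilon_p\qquad\text{as }p\to\infty .
$$

For $m=1$ this reads $\Delta_p\sim2\min_{V\in\mathcal H_p}\int|K|\,|U-V|^2$. Prescribing the law of the output thus asymptotically doubles the weighted Wiener error. A factor two also appears, as an upper bound, in static estimation with a prescribed output law [18].

*Proof.* We may assume $\tau_p>0$ for all $p$, since otherwise $\Delta_p$ and $\varepsilon_p$ both vanish for large $p$.

*Step 1: regularity.* By Sarason's theorem, $H^\infty+C(\mathbb T)$ is a closed subalgebra of $L^\infty$ [14, Ch. IX]. The functions that belong to it together with their conjugates form a $C^*$-algebra, denoted $QC$. Since $W_x^*=W_x^{-1}\Phi_x$, the entries of $W_x$ are in $QC$, and likewise those of $W_y$. By functional calculus, so are the entries of $K,P,U,L$. Since $M^*=LM^{-1}$, the same is true of $M$, and hence of $M^{-1}$. Every $\phi\in QC$ satisfies
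$$
\operatorname{dist}_{L^\infty}(\phi,z^{-p}H^\infty)\to0. \tag{12}
$$

*Step 2: the Wiener residual.* Introduce the real inner product $[X,X']=\langle X,X'P+PX'\rangle$, with norm $[X]$. The map $X\mapsto X^*$ is an isometry for it, so Hermitian and skew-Hermitian functions are orthogonal. Moreover $[U^*X]^2=\langle X,L(X)\rangle$, and
$$
[X]^2=2\operatorname{tr}\int PX^*X\qquad\text{if }X^*=-X. \tag{13}
$$
Set $Y=T_pM(U)$ and $N=U^*M^{-1}(Y)$. The minimizer in (11) is $U(I-N)\in\mathcal H_p$, and
$$
[N]^2=\varepsilon_p,\qquad[N,U^*V]=0\quad\text{for all }V\in\mathcal H_p. \tag{14}
$$
With $C=T_p(UN^*)$, we claim that
$$
\int\|N\|^4=o(\tau_p^2),\qquad\|C\|_2=o(\tau_p). \tag{15}
$$

By (12), $Y=T_pE$ for some function $E$ with $\delta_p:=\operatorname{ess\,sup}\|E\|\to0$. The function $\operatorname{tr}Y^*(E-Y)$ contains only positive powers of $z$. Hence the real function $\|Y\|^2$ has the same Fourier coefficients of index $k\le0$ as $\operatorname{tr}Y^*E$. Parseval's identity gives
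$$
\int\|Y\|^4\le2\int|\operatorname{tr}Y^*E|^2\le2\delta_p^2\,\varepsilon_p,
$$
which proves the first claim.

Each entry of $UN^*$ is a finite sum of terms $\phi\,\overline{[Y]_{il}}$, where $[Y]_{il}$ is an entry of $Y$ and $\phi\in QC$ does not depend on $p$. The operator $T_p$ annihilates such a term if $\phi$ is replaced by an element of $z^{-p}H^\infty$. So the second claim also follows from (12).

By (14) and (15), $[N,N^*]=[N,U^*C]=o(\tau_p^2)$. Thus $A=(N-N^*)/2$ satisfies
$$
[A]^2=\tfrac12\varepsilon_p+o(\tau_p^2). \tag{16}
$$

*Step 3: upper bound.* Put
$$
V=U(I-N)+(UN^*-C)=U(I-2A)-C.
$$
The first expression shows that $V\in\mathcal H_p$. As $A$ is skew-Hermitian, the singular values of $I-2A$ are $(1+4s_i^2)^{1/2}$, where the $s_i$ are those of $A$. By Mirsky's inequality, the singular values of $V$ satisfy
$$
\Big(\sum_i(\sigma_i-1)^2\Big)^{1/2}\le2\|A\|^2+\|C\| .
$$
By (15), Lemma 3.1 yields $\Theta\in\mathcal B_p$ for which the left side of (9) is $o(\tau_p^2)$. In particular, $\|U-\Theta-2UA\|_2=o(\tau_p)$. From (7), (8), (13) and (16),
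$$
\Delta_p\le4\operatorname{tr}\int PA^*A+o(\tau_p^2)=\varepsilon_p+o(\tau_p^2).
$$

*Step 4: lower bound.* Let $\Theta$ be optimal, and put
$$
Z=I-U^*\Theta,\qquad D=Z+Z^*=D_\Theta,\qquad B=(Z-Z^*)/2.
$$
Since $I-Z$ is a contraction, $Z^*Z\le D$ and $ZZ^*\le D$. The identity $Z^*Z+ZZ^*=D^2/2+2B^*B$ then gives $B^*B\le D$. By (7) and (13), $[B]^2\le2\Delta_p$.

Next, $0\le D\le4I$, and $\operatorname{tr}\int D=O(\tau_p^2)$ by (10) and Theorem 3.1. Hence $\int\|D\|^{4/3}=O(\tau_p^2)$. Hölder's inequality and (15) give $[N,D]=o(\tau_p^2)$. Since $Z-N\in U^*\mathcal H_p$, (14) yields
$$
\varepsilon_p=[N,Z]=[A,B]+\tfrac12[N,D]\le[A]\sqrt{2\Delta_p}+o(\tau_p^2).
$$
Together with (16) and $\varepsilon_p\ge2a\tau_p^2$, this gives $\Delta_p\ge(1-o(1))\varepsilon_p$. ∎

## IV. Optimal Couplings and Optimal Maps

The cost only involves second moments. To rule out nonlinear optimal maps, we need a condition under which optimality determines the whole joint law.

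**Lemma 4.1.** *Let $\Theta,G$ be optimal in (3), and let $F=K-G$. Assume that*
$$
\text{no nonzero vector function }h\in H^2\text{ satisfies }F^*h=0\text{ a.e.} \tag{17}
$$
*Then (5) is the only optimal coupling in (2). It is deterministic if and only if $\Theta$ is unitary almost everywhere. Condition (17) holds whenever $F$ is invertible on a set of positive measure.*

*Proof.* If $\Theta'$ is another maximizer, then $F^*(\Theta-\Theta')=0$ by (6). Applying (17) to the columns of $z^p(\Theta-\Theta')$ gives $\Theta'=\Theta$.

Take any optimal coupling and put $n=f-\Theta e$. This process has spectral density $I-\Theta\Theta^*$. The purely nondeterministic part in its Wold decomposition has density $RR^*\le I-\Theta\Theta^*$, for a possibly rectangular $R\in H^2$. By (6),
$$
F^*RR^*F\le F^*F-S^2=0 .
$$
So $R=0$ by (17). Consequently, for every $t$, the entire process $n$ lies in the closed linear span of the components of $(n_s)_{s\le t}$.

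These components are functions of $(e_s)_{s\le t+p}$ and $(f_s)_{s\le t}$. By (4), $n$ is independent of $(e_s)_{s>t+p}$. Letting $t\to-\infty$ shows that $n$ is independent of $e$. Since $f=\Theta e+n$, and both $f$ and $\Theta e$ are Gaussian, division of characteristic functions shows that $n$ is Gaussian. The coupling is therefore (5).

This coupling is deterministic exactly when $n$ is a function of $e$. By independence this means $n=0$, that is, $\Theta\Theta^*=I$. The last assertion holds because a nonzero $H^2$ function cannot vanish on a set of positive measure. ∎

**Theorem 4.1.** *Let $\Phi_x,\Phi_y,\Omega\in\mathcal S_m^+$.*

*(i) If $m=1$, or if $\tau_p^2<a^3/(8b^3)$, then the optimal coupling is unique and Gaussian.*

*(ii) If $\Phi_x,\Phi_y,\Omega\in\mathcal W$, then for all large $p$ the unique optimal coupling is deterministic and is given by a BIBO stable linear filter.*

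*Proof.* (i) Let $\Theta,G$ be optimal. The function $W_y^{-1}W_x$ is in $H^\infty$, so
$$
\langle F,W_y^{-1}W_x\rangle=\langle K,W_y^{-1}W_x\rangle=\operatorname{tr}\int\Omega\Phi_x>0.
$$
Thus $F\ne0$, and for $m=1$ Lemma 4.1 applies.

In the second case, use that $S-P$ is Hermitian and $P=U^*K$. By (6), (10) and Theorem 3.1,
$$
\|S-P\|_2^2\le2\|(\Theta-U)^*K\|_2^2\le\frac{2b^2\Delta_p}{a}\le\frac{8b^3\tau_p^2}{a}<a^2 .
$$
Wherever $S$ is singular we have $\|S-P\|\ge a$. Hence $F$ is invertible on a set of positive measure, and Lemma 4.1 applies again.

(ii) Now $K^{\pm1}\in\mathcal W$. By Wiener's lemma and the holomorphic functional calculus, $\Upsilon(X)=X(X^*X)^{-1/2}$ is a smooth $\mathcal W$-valued map on a neighborhood of $K$ in the real Banach space $\mathcal W$. In particular, $U,P,L^{\pm1},M^{\pm1}\in\mathcal W$.

Write the variation of $\Upsilon$ at $K$ in the direction $X$ as $UA$, with $A$ skew-Hermitian. Differentiating the polar decomposition and subtracting the adjoint gives $AP+PA=U^*X-X^*U$. Hence
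$$
\Upsilon'(K)X=L^{-1}(X-UX^*U).
$$

We look for a zero of $\Gamma_p(G)=T_p\Upsilon(K-G)$ in $\mathcal W\cap\mathcal N_p$. We have $\Gamma_p(0)=T_pU\to0$ in $\mathcal W$, and
$$
-\Gamma_p'(0)G=T_pL^{-1}(G)-T_pL^{-1}(UG^*U).
$$
The first operator on the right has inverse $X\mapsto M^*(T_pM(X))$, whose norm is bounded independently of $p$. The second has norm tending to zero. Indeed, $G^*$ contains only powers larger than $p$, so only the coefficients of index less than $-2p$ of the fixed summable multiplier $X\mapsto L^{-1}(UXU)$ contribute.

Thus $\Gamma_p'(0)^{-1}$ is bounded uniformly for large $p$. Also, $\Gamma_p'$ is Lipschitz near $0$ uniformly in $p$, since $T_p$ is a contraction on $\mathcal W$. It follows that, for large $p$, the map $G\mapsto G-\Gamma_p'(0)^{-1}\Gamma_p(G)$ is a strict contraction of a small fixed closed ball into itself.

At its fixed point, $F=K-G$ is invertible everywhere, and $\Theta=\Upsilon(F)$ is a unitary element of $\mathcal B_p\cap\mathcal W$ with $F=\Theta|F|$. By Lemmas 2.1 and 4.1, the unique optimal coupling is $y=W_y\Theta W_x^{-1}x$. ∎

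We now fix $p$. Let $\nu:[0,\infty)\to[0,\infty)$ be continuous, concave and nondecreasing, with $\nu(0)=0$ and $\nu(t)=o(t)$ as $t\to\infty$. The Beurling class $\mathcal W_\nu$ consists of the scalar functions with
$$
\sum_k|X_k|\exp\nu(|k|)<\infty .
$$
Its complexification is a Banach algebra with maximal ideal space $\mathbb T$, so the Wiener–Lévy theorem holds in it. We use two classical facts.

* **Beurling's theorem** [19, §VII.B]. If $S\in L^2$ vanishes on a set of positive measure and $\sum_{l\ge1}l^{-2}\log\sum_{k\ge l}|S_k|^2=-\infty$, then $S=0$.
* **Ingham's construction** [20]. If $\sum_k\nu(k)/k^2<\infty$, then $\mathcal W_\nu$ contains even probability densities supported in arbitrarily short arcs around $z=1$.

For the second fact, define $t_i$ by $\nu(t_i)+2\log(1+t_i)=i$, so that $\sum_i1/t_i<\infty$. The convolution of the uniform densities on $[-3/t_i,3/t_i]$, $i\ge i_0$, has Fourier coefficients $O(k^{-2}\exp(-\nu(|k|)))$, and its support shrinks to a point as $i_0\to\infty$.

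**Theorem 4.2.** *Let $m=1$ and fix $p\ge0$. Problem (2) has a deterministic solution for all strictly positive $\Phi_x,\Phi_y,\Omega\in\mathcal W_\nu$ if and only if*
$$
\sum_{k\ge1}\frac{\nu(k)}{k^2}=\infty. \tag{18}
$$
*If (18) fails, there is a counterexample with $\Omega=1$.*

*Proof.* Assume (18). The logarithms of $\Phi_x$ and $\Phi_y$ belong to $\mathcal W_\nu$, and hence so do $W_x$, $W_y$ and $K$. Let $\Theta,G$ be optimal. For $l\ge p$, the coefficients of $\Theta^*K$ of index at least $l$ involve only the $K_k$ with $k\ge l-p$. By (6) and the subadditivity of $\nu$,
$$
\sum_{k\ge l}|S_k|^2\le\sum_{k\ge l-p}|K_k|^2\le c\exp(-2\nu(l)),
$$
with $c$ independent of $l$. We saw in the proof of Theorem 4.1 that $S\ne0$. Beurling's theorem gives $S>0$ almost everywhere. Hence $\Theta=F/|F|$ is unimodular, and the optimal coupling is deterministic.

Now assume that (18) fails. We construct data for which the maximizer is not unimodular. The construction is suggested by the description of the exposed points of the unit ball of $H^\infty$ in [21].

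Convolving one of Ingham's densities with the indicator of a short arc, we get an even $\chi\in\mathcal W_\nu$ such that $0\le\chi\le1$, $\chi=1$ on an arc $J$ around $1$, and $\eta:=\int\chi<1/(2p+1)$. Let $g\in\mathcal W_\nu$ be an even probability density supported in $J$. For $\lambda>0$, set
$$
w=1-\chi,\qquad\Theta=\exp\Big(-\lambda\Big(g_0+2\sum_{k>0}g_kz^k\Big)\Big),\qquad F=\Theta w,\qquad K=F-T_pF .
$$
Then $|\Theta|=\exp(-\lambda g)$. So $\Theta$ belongs to $\mathcal B_p$ and is not unimodular. However, $|\Theta|=1$ wherever $w\ne0$, and therefore $F=\Theta|F|$. Also $K-F\in\mathcal N_p$.

It remains to realize $K$ by spectral data. As $\lambda\to0$, $K$ tends to $w-T_pw$ in $\mathcal W_\nu$. Since $w_0=1-\eta$ and $|w_k|\le\eta$ for $k\ne0$,
$$
\operatorname{Re}(w-T_pw)\ge\frac{w+w_0}{2}-p\eta\ge\frac{1-\eta}{2}-p\eta>0 .
$$
Fix $\lambda>0$ so small that $\operatorname{Re}K>0$ on $\mathbb T$. Then $\ell=\log K\in\mathcal W_\nu$, and the outer functions
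$$
W_x=\exp\sum_{k\ge0}\ell_kz^k,\qquad W_y=\exp\sum_{k>0}\ell_{-k}z^k
$$
satisfy $K=W_y^*W_x$. Take $\Phi_x=|W_x|^2$, $\Phi_y=|W_y|^2$ and $\Omega=1$. By Lemmas 2.1 and 4.1, the optimal coupling is unique and is not deterministic. ∎

For example, $\nu(t)=t/\log^\gamma(t+\exp(\gamma+1))$, with $\gamma>0$, satisfies (18) exactly when $\gamma\le1$. In dimension two, even real-analytic spectra do not guarantee an optimal map.

**Proposition 4.1.** *Let $m=2$, $p=0$ and $\Phi_y=\Omega=I$. There is a real-analytic $\Phi_x\in\mathcal S_2^+$ for which the optimal coupling is unique and is not deterministic.*

*Proof.* Let $r=\exp(\lambda z)$. Let $\alpha$ be outer with $|\alpha|^2=(1+|r|^2)^{-1}$ and $\alpha_0>0$, and put $\beta=r\alpha$. Define
$$
\Theta=\begin{bmatrix}1/\sqrt2&z\alpha/\sqrt2\\0&\beta\end{bmatrix},\qquad u=\begin{bmatrix}\alpha\\ \bar z\beta/\sqrt2\end{bmatrix},\qquad v=\frac1{\sqrt2}\begin{bmatrix}\alpha\\ \bar z\end{bmatrix}.
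$$
Since $|\alpha|^2+|\beta|^2=1$, we have $\Theta v=u$ and $\Theta^*u=v$. The singular values of $\Theta$ are therefore $1$ and $|\det\Theta|=|\beta|/\sqrt2<1$. So $\Theta\in\mathcal B_0$ is nowhere unitary. The function $F=uv^*$ satisfies $|F|=vv^*$ and $F=\Theta|F|$.

Put $K=F-T_0F$. This function is holomorphic near the closed unit disk and depends continuously on $\lambda$ in $\mathcal W$. At $\lambda=0$,
$$
K=\begin{bmatrix}1/\sqrt8&z/2\\0&1/\sqrt8\end{bmatrix}.
$$
Hence $K^{-1}\in H^\infty$ for small $\lambda>0$. Fix such a $\lambda$ and take $W_x=K$, $W_y=I$. By Lemma 2.1, $\Theta$ and $G=-T_0F$ are optimal.

To check (17), suppose that $F^*h=0$ with $h=(h_1,h_2)^T\in H^2$. Then $u^*h=0$, that is,
$$
\sqrt2\,h_1+z\exp(\lambda/z)\,h_2=0\quad\text{a.e. on }\mathbb T .
$$
The left side is holomorphic in the punctured disk, and its Laurent coefficients are the Fourier coefficients of its boundary function. So it vanishes identically. As $\exp(\lambda/z)$ is not meromorphic at $0$, we get $h_2=0$ and then $h_1=0$. Lemma 4.1 completes the proof. ∎

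## V. An Example

Let $x$ be scalar normalized white noise and $\Omega=1$. Let $y$ be autoregressive, with $W_y=(1-\rho z)^{-1}$ and $0<\rho<1$. Then $K=\overline{W_y}$, and (3) can be solved by Landau's method for partial sums of bounded power series [22].

Put $\gamma_k=4^{-k}\binom{2k}{k}$, so that $W_y^{1/2}=\sum_k\gamma_k\rho^kz^k$. Let $s$ be the partial sum of degree $p$. Its coefficients are positive and strictly decreasing, so it has no zeros in the closed unit disk by the Eneström–Kakeya theorem. With $F=\bar s^{\,2}$ and $\Theta=\bar s/s$, we have $K-F\in\mathcal N_p$, $\Theta\in\mathcal B_p$ and $F=\Theta|F|$. Therefore
$$
d_p^2=1+\frac1{1-\rho^2}-2\sum_{k=0}^p\gamma_k^2\rho^{2k},\qquad
\Delta_p=2\sum_{k>p}\gamma_k^2\rho^{2k}\sim\frac{2\rho^{2p+2}}{\pi(1-\rho^2)\,p}.
$$
Here $M(U)=\sqrt2\,\overline{W_y^{1/2}}$, so $\Delta_p=\varepsilon_p$ for every $p$. Letting $\rho\to0$ shows that the constant $4$ in Theorem 3.1 cannot be replaced by a number smaller than $2$.

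## VI. Conclusions

The weighted Hellinger distance is the limit of the transportation costs with finite look-ahead. We determined the order of the gap for all bounded and coercive spectra, and its leading term for continuous spectra. We also showed that a finite look-ahead can force every optimal coupling to be randomized, and that quasi-analyticity is the exact condition excluding this in scalar Beurling classes. We have not determined the best constants in Theorem 3.1, nor whether Theorem 3.2 holds for all spectra in $\mathcal S_m^+$.
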